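\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Od}{\mathcal{O}(d)}
\newcommand{\Fro}{\mathrm{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Exc}{Exc}

\title{Adversarially Trained Linear Transformers Reach the\\ Robust Bayes Error at a Fast Rate: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

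\maketitle

\begin{abstract}
  Adversarial pretraining would be especially valuable if its robustness carried over to new tasks through the prompt alone.
  \citet{kumano2026} proved that it does for linear transformers on rotated Gaussian mixtures.
  After adversarial training on $T$ tasks with $N$ clean demonstrations each, a model whose depth is at least the Krylov dimension of the mixture has excess robust error of order $1/\sqrt{T}+1/N$ on every task.
  We give a short, self-contained proof under the same assumptions, and it yields the better rate $1/T+1/N$.
  The optimal weight is part of an eigenvector of the token Gram matrix with its label row rescaled, and each layer can delete one competing eigenvector.
  This replaces the original interpolation scheme.
  A midpoint inequality and second-moment estimates then replace the empirical-process argument.
  The suboptimality of standard training and the accuracy--robustness trade-off follow from the same lemmas.
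\end{abstract}

\section{Introduction}

An accurate classifier may fail after a small, deliberately chosen change to its input~\citep{szegedy2014}.
The usual remedy, adversarial training~\citep{goodfellow2015,madry2018}, solves a separate min--max problem for every task.
In-context learning~\citep{brown2020} suggests solving such a problem only once, during pretraining, and describing each later task by clean examples in the prompt.

\citet{kumano2026} showed that this strategy is asymptotically optimal for multilayer linear transformers on a family of Gaussian mixtures.
The main result of that paper, its Theorem~3.4, bounds the excess robust error of every adversarial empirical risk minimizer on every task.
Its proof uses nine auxiliary lemmas and has two demanding parts.
The first builds an optimal transformer by interpolating a rational function one eigenvalue at a time, while keeping the remaining eigenvalues distinct and a sequence of denominators nonzero.
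The second compares the trained model with this transformer through uniform convergence and a chain of calibration inequalities.
We therefore ask:
\emph{Is there a direct reason why the stated depth suffices and why training finds the optimal weight?}

We give such a reason for each part.
If $r$ is the Krylov dimension of the mixture, the computation takes place in a space of dimension $r+1$.
The optimal weight can be read off one eigenvector in this space, and $r$ layers delete the other $r$.
As for training, the loss is convex in the weight that the transformer applies to its query, and this weight is a linear combination of finitely many fixed features.
The trained model can therefore be analyzed much like a logistic regression.

Our contributions are as follows:
\begin{itemize}[leftmargin=*]
  \item We construct an optimal transformer of depth $r$ without interpolation. Its value matrices are all the identity.
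  \item We prove the main theorem of \citet{kumano2026} without symmetrization or covering numbers, and improve its term $1/\sqrt{T}$ to $1/T$.
  \item We obtain the failure of standard training and the accuracy--robustness trade-off as two cases of one statement.
\end{itemize}

\section{Related Work}

\textbf{Robust classification of Gaussian mixtures.}
The robust Bayes classifier for two Gaussians was characterized by \citet{bhagoji2019} and \citet{dan2020}.
We use their observation that a fixed, label-dependent translation is an optimal attack.
Here the same translation also controls the training loss.

\textbf{In-context learning.}
\citet{vonoswald2023} found that linear attention can precondition its tokens by a cubic update.
\citet{vladymyrov2024} analyzed this update, showed that linear transformers are linear in the query, and noted that the label--label attention term rescales the prediction.
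All three facts appear below.
Reading the solution of shifted normal equations off an eigenvector of an augmented Gram matrix is classical in total least squares~\citep{golub1980}.
We adapt this device to a nonnegative shift, which makes it compatible with linear attention.

\textbf{Convex risk minimization.}
Convexity is a well-known substitute for uniform convergence in the study of M-estimators~\citep{hjort1993}.
Evaluating the risk at a convex combination of the estimator and the target is also a known technique~\citep{vandegeer2002}.
Our midpoint step is a variant that separates the pretraining error from the noise in the context.

\textbf{Adversarial robustness of in-context learning.}
The closest work is \citet{kumano2026}, which contains the setting, the original theorems, and the only earlier proofs of them that we know.
Section~\ref{sec:comparison} lists the steps that we replace and those that we keep.

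\section{Theoretical Results}

\textbf{Notation.}
The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\Fro}$, and $\Od$ is the orthogonal group.
A pair $(x,y)\in\R^d\times\R$ is read as a column vector, and $e:=(0,1)\in\R^{d+1}$.
The letter $C$ denotes a finite constant that may change between occurrences.
It never depends on $T$, $N$, the task, or the choice of a minimizer.

\subsection{Problem Setting}

The setting is that of \citet{kumano2026}.

\textbf{Tasks.}
Fix $\mu\in\R^d$ and $\Sigma\in\R^{d\times d}$.
A task is a matrix $U\in\Od$.
A sample from it is a pair $(x,y)$ with $x=yUa$, where $y$ is uniform on $\{\pm1\}$ and $a\sim\mathcal{N}(\mu,\Sigma)$.
A context $\cD_N=\{(x_n,y_n)\}_{n=1}^N$ consists of $N$ samples.
Pretraining uses $T$ Haar-distributed tasks, and the $t$-th supplies a context $\cD_{t,N}$ and one further sample $(x_t',y_t')$.
All tasks, labels, and vectors $a$ are drawn independently.

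\textbf{Krylov dimension.}
Let $\cK:=\operatorname{span}(\mu,\Sigma\mu,\dots,\Sigma^{d-1}\mu)$ and $r:=\dim\cK$.
The space $\cK$ is invariant under $\Sigma$.

\textbf{Linear transformer.}
The parameter is $\Theta=\{(P_\ell,Q_\ell)\}_{\ell=1}^L$ with $P_\ell,Q_\ell\in\R^{(d+1)\times(d+1)}$.
For a query $z\in\R^d$, let
\begin{equation}\label{eq:transformer}
  Z_0:=\begin{bmatrix}x_1&\cdots&x_N&z\\ y_1&\cdots&y_N&0\end{bmatrix},
  \qquad
  Z_\ell:=Z_{\ell-1}+\frac1N P_\ell Z_{\ell-1}MZ_{\ell-1}^\top Q_\ell Z_{\ell-1},
\end{equation}
where $M:=\diag(I_N,0)$.
The prediction $f(z;\Theta,\cD_N)$ is the bottom-right entry of $Z_L$.

\textbf{Training objective.}
Put $\rho:=\epsilon\sqrt d$.
Training minimizes
\begin{equation*}
  \cR_{\epsilon,T,N}(\Theta):=\frac1T\sum_{t=1}^T\max_{\|\Delta\|\le\rho}\cL\bigl(y_t' f(x_t'+\Delta;\Theta,\cD_{t,N})\bigr)
\end{equation*}
over the compact set $\Omega_B:=\{\Theta:\|P_\ell\|_{\Fro},\|Q_\ell\|_{\Fro}\le B\text{ for all }\ell\}$.
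The prediction depends on the context only through $Z_0MZ_0^\top/N$ (Appendix~\ref{sec:weight}).
We write $\cD_\infty$ when this matrix is replaced by its limit as $N\to\infty$.
We write $\cR_{\epsilon,\infty,\infty}$ when, in addition, the average over $t$ is replaced by an expectation.

\textbf{Taskwise errors.}
For a predictor $g:\R^d\to\R$ and a fresh sample from task $U$, let
\begin{equation*}
  \cE_{\epsilon,U}(g):=\PP\Bigl(\inf_{\|\Delta\|\le\rho}yg(x+\Delta)\le0\Bigr),
  \qquad
  \cE^\star_{\epsilon,U}:=\inf_{g\text{ measurable}}\cE_{\epsilon,U}(g).
\end{equation*}
Given a fresh context $\cD_N$ from task $U$, the excess error of the transformer is
\begin{equation*}
  \Exc_{\epsilon,U}(\Theta,\cD_N):=\cE_{\epsilon,U}\bigl(f(\,\cdot\,;\Theta,\cD_N)\bigr)-\cE^\star_{\epsilon,U}\ge0.
\end{equation*}

\begin{assumption}\label{asm}
  (a) $\mu\ne0$, and $\Sigma$ is symmetric positive definite.
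  (b) $0\le\epsilon\sqrt d<\|\mu\|$.
  (c) $L\ge r$.
  (d) The loss $\cL:\R\to[0,\infty)$ is twice differentiable, $\cL'<0<\cL''$, and both derivatives are bounded.
\end{assumption}

\subsection{Deleting One Eigenvector per Layer Yields the Robust Bayes Classifier}

We begin with representability, which is Theorem~3.2 of \citet{kumano2026}.

\begin{theorem}[One transformer serves all tasks]\label{thm:rep}
  Under Assumption~\ref{asm}(a)--(c), there is a parameter $\Theta^\circ$ such that, for all $U\in\Od$ and $N\ge1$,
  \begin{equation*}
    \E\bigl[\Exc_{\epsilon,U}(\Theta^\circ,\cD_N)\bigr]\le\frac CN.
  \end{equation*}
  Here $C$ depends only on $d$, $\epsilon$, $\mu$, and $\Sigma$.
\end{theorem}

The robust Bayes weight solves a ridge equation, so the heart of the matter is the following lemma.
Both statements are proved in Appendix~\ref{sec:rep}.

\begin{lemma}[Exact ridge weights in $r$ layers]\label{lem:filter}
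  Under Assumption~\ref{asm}(a) and (c), let $h=\omega(\Sigma+\tau I_d)^{-1}\mu$ with $\omega>0$ and $\tau\ge0$.
  There is a parameter $\Theta^\circ$ such that $f(z;\Theta^\circ,\cD_\infty)=(Uh)^\top z$ for every task $U\in\Od$ and every $z\in\R^d$.
\end{lemma}

\textbf{The ridge weight is part of an eigenvector.}
For $U=I_d$, the population Gram matrix of the tokens is
\begin{equation}\label{eq:gram}
  G_\star:=\begin{bmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{bmatrix}.
\end{equation}
Set $c:=\omega+\mu^\top h>0$, $v:=(h,-c)$, and $J:=\diag(I_d,-\tau c/\omega)$.
Then
\begin{equation}\label{eq:eigen}
  G_\star v=(\Sigma h-\omega\mu,\,-\omega)=(-\tau h,\,-\omega),
  \qquad\text{and hence}\qquad
  JG_\star v=-\tau v.
\end{equation}

\textbf{Its sign protects it from deletion.}
The other $r$ eigenvalues of $JG_\star$ on $\cK\times\R$ are positive.
A layer with $P_\ell=I_{d+1}$ and $Q_\ell=-\eta_\ell J$ can delete any one of their eigenvectors with a step $\eta_\ell\ge0$.
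Because $-\tau\le0$, no such step can shrink $v$.
After $r$ layers, only $v$ remains.

\subsection{Adversarial Training Attains the Robust Bayes Error at Rate \texorpdfstring{$1/T+1/N$}{1/T + 1/N}}

We now turn from existence to learning and state the main theorem.

\begin{theorem}[Adversarial training is optimal on every task]\label{thm:main}
  Under Assumption~\ref{asm}, let $B$ be sufficiently large, and let $\widehat\Theta$ be any minimizer of $\cR_{\epsilon,T,N}$ over $\Omega_B$.
  Then, for all $U\in\Od$ and $T,N\ge1$,
  \begin{equation*}
    \E\bigl[\Exc_{\epsilon,U}(\widehat\Theta,\cD_N)\bigr]\le C\Bigl(\frac1T+\frac1N\Bigr).
  \end{equation*}
  The expectation is over the pretraining data and the test context, and $C$ depends only on $d$, $B$, $L$, $\cL$, $\epsilon$, $\mu$, and $\Sigma$.
\end{theorem}

Appendix~\ref{sec:training} contains the proof.
By Markov's inequality, for every $\alpha\in(0,1)$ the excess error is at most $(C/\alpha)(1/T+1/N)$ with probability at least $1-\alpha$.
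Since $1/T\le1/\sqrt T$, this implies Theorem~3.4 of \citet{kumano2026}.
As there, $B$ only needs to be large enough for $\Omega_B$ to contain one fixed optimal parameter.

The same lemmas describe training at the wrong radius.

\begin{theorem}[The training radius must match the attack]\label{thm:mismatch}
  Under Assumption~\ref{asm}, let $0\le\epsilon'\sqrt d<\|\mu\|$, let $B$ be sufficiently large, and let $\widehat\Theta$ be any minimizer of $\cR_{\epsilon',\infty,\infty}$ over $\Omega_B$.
  Then $\Exc_{\epsilon,U}(\widehat\Theta,\cD_\infty)$ depends only on $d$, $\epsilon$, $\epsilon'$, $\mu$, and $\Sigma$.
  It is zero if and only if $\epsilon'=\epsilon$ or $r=1$.
\end{theorem}

This is also proved in Appendix~\ref{sec:training}.
The case $\epsilon'=0$ is the failure of standard training, and the case $\epsilon=0$ is the accuracy--robustness trade-off \citep[Theorems~3.5 and~E.1]{kumano2026}.

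\subsection{Comparison with Prior Work}\label{sec:comparison}

\textbf{Construction.}
Lemmas~B.5--B.7 of \citet{kumano2026} follow two coupled polynomial recursions, one for features and one for labels.
Each layer annihilates an eigenvalue in the first and interpolates a prescribed value in the second.
This requires processing the eigenvalues in order, proving that they stay distinct, and shrinking the target so that the denominators are nonzero by continuity.
The last eigenvalue and the case $r=1$ are treated separately.
We keep the ideas of annihilating one eigenvalue per layer and of correcting the scale in the last layer.
Identity~\eqref{eq:eigen} makes the rest unnecessary, since we have one recursion and prescribe only its zeros.

\textbf{Learning.}
The original proof combines symmetrization and a covering bound, a Hessian computation for the population risk, and a comparison of truncated norms on $\Od$.
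We use a pointwise Taylor bound, one midpoint inequality, and the variance of a sample mean.
The fluctuation of order $1/\sqrt T$ then appears multiplied by the estimation error, which explains the faster rate.

\textbf{Target weight.}
The original proof first constructs the Bayes classifier from a scalar equation for $\tau$ and then matches it with the minimizer of the surrogate risk.
We start from that minimizer, whose first-order condition already certifies Bayes optimality.
Our derivation of this condition follows Lemma~C.1 of \citet{kumano2026}.
We also take from that paper the recursion for the effective weight, the quadratic bound on the zero-one error, and the use of polynomials of bounded degree to handle finite contexts and to reach every task.
All of these steps are proved below.

\section{Conclusion and Limitations}

The robust optimality of adversarially trained linear transformers follows from an eigenvector identity and the convexity of the loss in the effective weight.
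This route is shorter than the original one and gives a faster rate in the number of tasks.

As in the original theorem, the tasks share $\mu$ and $\Sigma$, and the constants are not explicit.
We do not claim that the depth or the rate is optimal.
We also do not revisit the separate results of \citet{kumano2026} on gradient flow and demonstration complexity.

\appendix

\section{Robust Bayes Classifiers as Eigenvectors: Proofs of Lemma~\ref{lem:filter} and Theorem~\ref{thm:rep}}\label{sec:rep}

\subsection{The target weight}

On task $U$, the predictor $z\mapsto(Uw)^\top z$ has margin $w^\top(a+yU^\top\Delta)$ at $x+\Delta$.
Its worst-case loss and its robust error are therefore
\begin{equation*}
  \cL_\rho(w,a):=\max_{\|\Delta\|\le\rho}\cL\bigl(w^\top(a+\Delta)\bigr)=\cL(w^\top a-\rho\|w\|),
  \qquad
  \psi(w):=\PP(w^\top a\le\rho\|w\|).
\end{equation*}
As a maximum of convex functions, $\cL_\rho$ is convex in $w$.

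\begin{lemma}[The surrogate minimizer is Bayes optimal]\label{lem:target}
  Under Assumption~\ref{asm}(a), (b), and (d), there are $h\ne0$ and $\omega>0$ such that the following hold with
  \begin{equation*}
    u:=h/\|h\|,\qquad b:=a-\rho u,\qquad s:=\cL'(h^\top b)\,b.
  \end{equation*}
  \begin{enumerate}[label=(\roman*),leftmargin=*]
    \item $\E[s]=0$ and $\Sigma h=\omega(\mu-\rho u)$. In particular, $h=\omega(\Sigma+\tau I_d)^{-1}\mu$ with $\tau:=\omega\rho/\|h\|\ge0$.
    \item $\psi(h)=\cE^\star_{\epsilon,U}$ for every $U$, and the minimizers of $\psi$ are exactly the positive multiples of $h$.
    \item $\psi(w)-\psi(h)\le C\|w-h\|^2$ for every $w\in\R^d$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \textbf{Part (i).}
  Let $\cJ(w):=\E[\cL_\rho(w,a)]$.
  Since $\cL'$ is bounded, $\cJ$ is continuous and we may differentiate under the expectation.
  The loss is nonnegative and lies above its tangent at $0$, so
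  \begin{equation*}
    \cJ(w)\ge\E[\cL(w^\top a)]\ge|\cL'(0)|\,\E[\max\{-w^\top a,0\}].
  \end{equation*}
  The right side is continuous, positively homogeneous, and positive for $w\ne0$.
  Thus $\cJ$ tends to infinity with $\|w\|$ and has a minimizer $h$.
  The derivative of $\cJ$ at $0$ in direction $\mu$ is $\cL'(0)\|\mu\|(\|\mu\|-\rho)<0$, so $h\ne0$.

  Now $b\sim\mathcal{N}(\nu,\Sigma)$ with $\nu:=\mu-\rho u$.
  Gaussian integration by parts states that $\E[\varphi(h^\top b)(b-\nu)]=\E[\varphi'(h^\top b)]\Sigma h$ for every Lipschitz $\varphi:\R\to\R$.
  With $\varphi=\cL'$, it gives
  \begin{equation*}
    0=\nabla\cJ(h)=\E[s]=\E[\cL'(h^\top b)]\,\nu+\E[\cL''(h^\top b)]\,\Sigma h.
  \end{equation*}
  As $\cL'<0<\cL''$, we get $\Sigma h=\omega\nu$ for some $\omega>0$.

  \textbf{Part (ii).}
  The admissible attack $\Delta=-y\rho Uu$ turns $x$ into $U(yb)$, and $yb\sim\mathcal{N}(y\nu,\Sigma)$ given $y$.
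  The log-likelihood ratio of these two Gaussians at a point $z$ is $2\nu^\top\Sigma^{-1}z=2h^\top z/\omega$.
  Hence the sign of $h^\top z$ is the optimal rule for predicting $y$ from $z=yb$, and it is unique up to null sets.
  For every measurable $g$, it follows that
  \begin{equation*}
    \cE_{\epsilon,U}(g)\ge\PP\bigl(yg(yUb)\le0\bigr)\ge\PP(h^\top b\le0)=\psi(h).
  \end{equation*}
  Equality forces $g(Uz)$ to have the sign of $h^\top z$ almost everywhere.
  For $g(Uz)=w^\top z$, this means that $w$ is a positive multiple of $h$.
  Every such $w$ attains equality, since $\psi$ is invariant under positive scaling.

  \textbf{Part (iii).}
  For $w\ne0$, we have $\psi(w)=\Phi\bigl((\rho\|w\|-\mu^\top w)/\sqrt{w^\top\Sigma w}\bigr)$, where $\Phi$ is the standard normal distribution function.
  So $\psi$ is smooth near its minimizer $h$, and Taylor's theorem gives the bound in a ball around $h$.
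  Outside this ball, the bound follows from $0\le\psi\le1$.
\end{proof}

\subsection{The effective weight}\label{sec:weight}

Let $R:=\diag(U,1)$ and $G_N:=\frac1N\sum_{n=1}^N(a_n,1)(a_n,1)^\top$.
The mean of $G_N$ is the matrix $G_\star$ in \eqref{eq:gram}.
Since $(x_n,y_n)=y_nR(a_n,1)$, the matrix $\Gamma:=Z_0MZ_0^\top/N$ equals $RG_NR^\top$.
By induction in \eqref{eq:transformer}, $Z_\ell=A_\ell^\top Z_0$, where
\begin{equation}\label{eq:recursion}
  A_0:=I_{d+1},\qquad
  A_\ell:=A_{\ell-1}+A_{\ell-1}Q_\ell^\top A_{\ell-1}^\top\Gamma A_{\ell-1}P_\ell^\top.
\end{equation}
Let $w_\Theta(U,G)$ consist of the first $d$ coordinates of $R^\top A_Le$, computed with $\Gamma=RGR^\top$.
The last column of $Z_0$ is $(z,0)$, so
\begin{equation}\label{eq:linear}
  f(z;\Theta,\cD_N)=\bigl(Uw_\Theta(U,G_N)\bigr)^\top z,
  \qquad
  f(z;\Theta,\cD_\infty)=\bigl(Uw_\Theta(U,G_\star)\bigr)^\top z.
\end{equation}

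\begin{lemma}[Finitely many features]\label{lem:features}
  Fix $h\in\R^d$.
  There are feature vectors $\phi=\phi(U)$ and $\xi=\xi(U,G_N)$ and matrices $F_\Theta,H_\Theta$, continuous in $\Theta$ and independent of $N$, such that for every $U\in\Od$,
  \begin{equation*}
    w_\Theta(U,G_\star)=h+F_\Theta\phi,
    \qquad
    w_\Theta(U,G_N)=h+F_\Theta\phi+H_\Theta\xi.
  \end{equation*}
  Moreover, $\|\phi\|\le C$ and $\E\|\xi\|^2\le C/N$ for every fixed $U$, and $\E[\phi\phi^\top]=I$ for Haar-distributed $U$.
\end{lemma}

\begin{proof}
  By \eqref{eq:recursion}, $w_\Theta(U,G)$ is a polynomial in the entries of $\Theta$, $U$, and $G-G_\star$.
  Let $D$ be its degree.
  The polynomial functions of degree at most $D$ on $\Od$ form a finite-dimensional space.
  The $L^2$ product for Haar measure is positive definite on this space, because that measure has full support.
  Let $\phi$ list an orthonormal basis, and expand $w_\Theta(U,G_\star)-h$ in it to define $F_\Theta$.
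  Let $\xi$ list the monomials of degree at most $D$ in the entries of $U$ and $G_N-G_\star$ that contain at least one entry of $G_N-G_\star$.
  Their coefficients define $H_\Theta$.

  The vector $\phi$ is bounded by compactness.
  Each entry of $G_N-G_\star$ is an average of $N$ i.i.d.\ centered variables with finite moments of all orders.
  When its $2k$-th moment is expanded, only the $O(N^k)$ terms in which no sample occurs exactly once can be nonzero.
  This moment is thus at most $C/N^k\le C/N$ for $1\le k\le D$.
  Every coordinate of $\xi$ is bounded in absolute value by $\max_{i,j}|(G_N-G_\star)_{ij}|^k$ for some such $k$, which gives $\E\|\xi\|^2\le C/N$.
\end{proof}

\subsection{Deleting eigenvectors}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
  Every parameter matrix below has the form $\diag(\alpha I_d,\alpha')$ and so commutes with $R$.
  Replacing $\Gamma$ by $R\Gamma R^\top$ in \eqref{eq:recursion} then replaces $A_\ell$ by $RA_\ell R^\top$, so $w_\Theta(U,G_\star)$ does not depend on $U$.
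  We may therefore take $\Gamma=G_\star$.
  We set all layers after the $r$-th to zero.
  With $v=(h,-c)$ and $J$ as in \eqref{eq:eigen}, it suffices to arrange that $A_re=v$.

  \textbf{Spectrum.}
  The matrix $G_\star=\diag(\Sigma,0)+(\mu,1)(\mu,1)^\top$ is positive definite, and $K:=JG_\star$ is self-adjoint for the inner product $\langle x,x'\rangle:=x^\top G_\star x'$.
  The space $W:=\cK\times\R$ is invariant under $G_\star$ and $J$, and it contains $e$.
  It also contains $v$, because $\Sigma+\tau I_d$ maps $\cK$ onto itself.
  Extend $v_0:=v$ to a basis $v_0,\dots,v_r$ of $W$ that is orthogonal for this inner product and satisfies $Kv_i=\lambda_iv_i$.
  Since
  \begin{equation*}
    (G_\star v_i)^\top J(G_\star v_j)=\lambda_j\langle v_i,v_j\rangle,
  \end{equation*}
  the basis $G_\star v_0,\dots,G_\star v_r$ diagonalizes the quadratic form of $J$ on $W$.
  By the definition of $J$, this form has exactly $r$ positive squares.
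  Sylvester's law of inertia says that this number is the same in every diagonalizing basis.
  As $\lambda_0=-\tau\le0$, we conclude that $\lambda_1,\dots,\lambda_r>0$.

  \textbf{Deletion.}
  Take $P_\ell:=I_{d+1}$ and $Q_\ell:=-\eta_\ell J$ for $\ell\le r$.
  If $A_{\ell-1}$ is a polynomial in $K$, then $A_{\ell-1}^\top G_\star=G_\star A_{\ell-1}$, and \eqref{eq:recursion} becomes $A_\ell=A_{\ell-1}-\eta_\ell KA_{\ell-1}^3$.
  Hence $A_\ell=p_\ell(K)$, where
  \begin{equation*}
    p_0:=1,\qquad p_\ell(\lambda):=p_{\ell-1}(\lambda)\bigl(1-\eta_\ell\lambda\,p_{\ell-1}(\lambda)^2\bigr).
  \end{equation*}
  Choose $\eta_\ell:=1/(\lambda_\ell\,p_{\ell-1}(\lambda_\ell)^2)$, or $\eta_\ell:=0$ if $p_{\ell-1}(\lambda_\ell)$ is already zero.
  Then $p_r$ vanishes at $\lambda_1,\dots,\lambda_r$, whereas $p_r(-\tau)\ge1$ because every $\eta_\ell\ge0$.
  By \eqref{eq:eigen}, $\langle e,v\rangle=-\omega$.
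  Expanding $e$ in the eigenbasis gives
  \begin{equation*}
    A_re=\gamma v,\qquad\gamma:=-\omega\,p_r(-\tau)/\langle v,v\rangle\ne0.
  \end{equation*}

  \textbf{Scale.}
  With $m:=A_{r-1}e$, the last step of \eqref{eq:recursion} reads $A_re=m+A_{r-1}Q_r^\top A_{r-1}^\top G_\star m$.
  In particular, $m\ne0$.
  Replace $Q_r$ by $\gamma^{-1}Q_r+(\gamma^{-1}-1)ee^\top/\langle m,m\rangle$.
  The vector $A_re$ becomes
  \begin{equation*}
    m+\gamma^{-1}(\gamma v-m)+(\gamma^{-1}-1)m=v.\qedhere
  \end{equation*}
\end{proof}

From now on, $h$, $u$, $b$, and $s$ are as in Lemma~\ref{lem:target}, and Lemmas~\ref{lem:filter} and~\ref{lem:features} are applied to this $h$.
Thus $F_{\Theta^\circ}=0$.
By \eqref{eq:linear} and Lemma~\ref{lem:target}(ii)--(iii), every $\Theta$ satisfies
\begin{equation}\label{eq:excess}
  \Exc_{\epsilon,U}(\Theta,\cD_N)\le C\|F_\Theta\phi+H_\Theta\xi\|^2.
\end{equation}

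\begin{proof}[Proof of Theorem~\ref{thm:rep}]
  Zero layers do nothing, so assume that $L=r$.
  Define $h$ using the logistic loss, which satisfies Assumption~\ref{asm}(d).
  By \eqref{eq:excess}, the expected excess error of $\Theta^\circ$ is at most $C\,\E\|\xi\|^2\le C/N$.
\end{proof}

\section{Training via Convexity: Proofs of Theorems~\ref{thm:main} and~\ref{thm:mismatch}}\label{sec:training}

Fix $B$ with $\Theta^\circ\in\Omega_B$.
By compactness, $F_\Theta$ and $H_\Theta$ are bounded on $\Omega_B$.
Choose $\beta$ such that $\|F_\Theta\phi(U)\|\le\beta$ for all $\Theta\in\Omega_B$ and $U\in\Od$.

\begin{lemma}[Pointwise expansion of the robust loss]\label{lem:taylor}
  There is a bounded measurable function $\kappa=\kappa(a)>0$ such that, for every $a\in\R^d$,
  \begin{align}
    \cL_\rho(h+\delta,a)&\le\cL_\rho(h,a)+s^\top\delta+C(1+\|b\|^2)\|\delta\|^2&&\text{for all }\delta\in\R^d,\label{eq:upper}\\
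    \cL_\rho(h+\delta,a)&\ge\cL_\rho(h,a)+s^\top\delta+\kappa\,(b^\top\delta)^2&&\text{for }\|\delta\|\le\beta.\label{eq:lower}
  \end{align}
  Moreover, there is $c_0>0$ such that, for independent $a\sim\mathcal{N}(\mu,\Sigma)$ and Haar-distributed $U$, and every fixed matrix $F$,
  \begin{equation}\label{eq:curvature}
    \E\bigl[\kappa\,(b^\top F\phi)^2\bigr]\ge c_0\|F\|_{\Fro}^2.
  \end{equation}
\end{lemma}

\begin{proof}
  Let $w=h+\delta$.
  The margin $w^\top b$ under the fixed attack exceeds the worst-case margin $w^\top a-\rho\|w\|$ by $\rho(\|w\|-u^\top w)$, and
  \begin{equation*}
    0\le2\|h\|\bigl(\|w\|-u^\top w\bigr)\le\|h\|^2+\|w\|^2-2h^\top w=\|\delta\|^2.
  \end{equation*}
  Since $\cL$ is decreasing and Lipschitz,
  \begin{equation*}
    \cL(h^\top b+b^\top\delta)\le\cL_\rho(h+\delta,a)\le\cL(h^\top b+b^\top\delta)+C\|\delta\|^2.
  \end{equation*}
  Write $\cL(z+\alpha)=\cL(z)+\cL'(z)\alpha+k(z,\alpha)\alpha^2$, with $k(z,0):=\cL''(z)/2$.
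  By Taylor's theorem, $k$ is positive, bounded, and continuous in $\alpha$.
  Taking $z=h^\top b$ and $\alpha=b^\top\delta$ gives \eqref{eq:upper}, and it gives \eqref{eq:lower} with
  \begin{equation*}
    \kappa:=\min_{|\theta|\le1}k\bigl(h^\top b,\theta\beta\|b\|\bigr)>0.
  \end{equation*}
  This function is measurable because it equals the infimum over rational $\theta$.
  Finally, $\E[\phi\phi^\top]=I$ shows that the left side of \eqref{eq:curvature} is $\operatorname{tr}(F^\top\E[\kappa bb^\top]F)$.
  The matrix $\E[\kappa bb^\top]$ is positive definite, because $\kappa>0$ and $b$ has a density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Each pretraining task supplies $(\phi,\xi)$ through its matrix and context and, independently, $(a,b,s,\kappa)$ through its query.
  Let $\E_T$ denote the average over the $T$ tasks.
  By \eqref{eq:linear} and Lemma~\ref{lem:features},
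  \begin{equation*}
    \cR_{\epsilon,T,N}(\Theta)=\E_T\bigl[\cL_\rho(h+F_\Theta\phi+H_\Theta\xi,a)\bigr].
  \end{equation*}
  Put $F:=F_{\widehat\Theta}$, $H:=H_{\widehat\Theta}$, and $H^\circ:=H_{\Theta^\circ}$.
  All three matrices have norm at most $C$.

  \textbf{Midpoint inequality.}
  The vector $h+\frac12F\phi$ is the midpoint of $h+F\phi+H\xi$ and $h-H\xi$.
  Convexity and $\cR_{\epsilon,T,N}(\widehat\Theta)\le\cR_{\epsilon,T,N}(\Theta^\circ)$ give
  \begin{equation*}
    2\,\E_T\bigl[\cL_\rho(h+\tfrac12F\phi,a)\bigr]\le\E_T\bigl[\cL_\rho(h+H^\circ\xi,a)\bigr]+\E_T\bigl[\cL_\rho(h-H\xi,a)\bigr].
  \end{equation*}
  Apply \eqref{eq:lower} on the left and \eqref{eq:upper} on the right.
  The terms $\cL_\rho(h,a)$ cancel, which leaves
  \begin{equation}\label{eq:basic}
    \tfrac12\E_T\bigl[\kappa\,(b^\top F\phi)^2\bigr]
    \le-\E_T[s^\top F\phi]+\E_T\bigl[s^\top(H^\circ-H)\xi\bigr]+C\,\E_T\bigl[(1+\|b\|^2)\|\xi\|^2\bigr].
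  \end{equation}

  \textbf{Sample means.}
  Let $\zeta:=\operatorname{vec}(b\phi^\top)$, so that $b^\top F\phi=\operatorname{vec}(F)^\top\zeta$, and define
  \begin{align*}
    X&:=\bigl\|\E_T[s\phi^\top]\bigr\|_{\Fro}+\bigl\|\E_T[\kappa\zeta\zeta^\top]-\E[\kappa\zeta\zeta^\top]\bigr\|_{\Fro},\\
    Y&:=\bigl\|\E_T[s\xi^\top]\bigr\|_{\Fro}+\E_T\bigl[(1+\|b\|^2)\|\xi\|^2\bigr].
  \end{align*}
  By \eqref{eq:curvature}, the left side of \eqref{eq:basic} is at least $\frac12(c_0-X)\|F\|_{\Fro}^2$.
  The right side is at most $X\|F\|_{\Fro}+CY$.
  Since $\|F\|_{\Fro}\le C$, we obtain $\|F\|_{\Fro}^2\le C(X\|F\|_{\Fro}+Y)$, and hence
  \begin{equation}\label{eq:F}
    \|F\|_{\Fro}^2\le C(X^2+Y).
  \end{equation}
  The vector $s$ has mean zero and is independent of $(\phi,\xi)$.
  Each of the three matrices in $X$ and $Y$ is therefore an average of $T$ i.i.d.\ centered terms.
  Since $\cL'$, $\kappa$, and $\phi$ are bounded, $b$ is Gaussian, and $\E\|\xi\|^2\le C/N$, we get
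  \begin{equation}\label{eq:XY}
    \E[X^2]\le\frac CT,\qquad
    \E[Y]\le\frac{C}{\sqrt{TN}}+\frac CN\le C\Bigl(\frac1T+\frac1N\Bigr).
  \end{equation}

  \textbf{Test task.}
  Fix any $U\in\Od$, and let $\xi_{\mathrm{test}}$ be the feature vector of its context.
  By \eqref{eq:excess} and \eqref{eq:F},
  \begin{equation*}
    \Exc_{\epsilon,U}(\widehat\Theta,\cD_N)\le C\bigl(X^2+Y+\|\xi_{\mathrm{test}}\|^2\bigr).
  \end{equation*}
  By \eqref{eq:XY} and Lemma~\ref{lem:features}, the right side has expectation at most $C(1/T+1/N)$.
  It does not involve $\widehat\Theta$, so the bound holds for every choice of minimizer (in outer expectation if the choice is not measurable).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mismatch}]
  Apply the preceding lemmas at radius $\rho':=\epsilon'\sqrt d$, call the resulting target weight $h'$, and define $F_\Theta$ relative to $h'$.
  By Lemma~\ref{lem:target}(i), \eqref{eq:lower}, and \eqref{eq:curvature}, every $\Theta\in\Omega_B$ satisfies
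  \begin{equation*}
    \cR_{\epsilon',\infty,\infty}(\Theta)=\E\bigl[\cL_{\rho'}(h'+F_\Theta\phi,a)\bigr]\ge\E\bigl[\cL_{\rho'}(h',a)\bigr]+c_0\|F_\Theta\|_{\Fro}^2.
  \end{equation*}
  Lemma~\ref{lem:filter} shows that $F_\Theta=0$ is feasible for large $B$.
  Every minimizer thus has effective weight $h'$ on every task, and its excess error is $\psi(h')-\psi(h)$, where $\psi$ and $h$ refer to the radius $\rho$.
  By Lemma~\ref{lem:target}(ii), the directions of $h$ and $h'$ do not depend on the loss, and the excess error vanishes exactly when these directions agree.

  They agree if $\epsilon'=\epsilon$.
  They also agree if $r=1$, since $\mu$ is then an eigenvector of $\Sigma$ and both weights are positive multiples of $\mu$.
  Conversely, suppose that $\rho'\ne\rho$ and that both directions equal $u$.
  By Lemma~\ref{lem:target}(i), $\mu-\rho u$ and $\mu-\rho'u$ lie on the line spanned by $\Sigma u$, and hence so do $u$ and $\mu$.
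  Thus $\mu$ is an eigenvector of $\Sigma$, and $r=1$.
\end{proof}

\end{document}
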